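\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{I}}

\title{Error Bounds for Coupled Input-Output Dimension Reduction:\\
A short proof without conditional Cram\'er-Rao inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Arnaud, Baptista and Zahm that
bounds, from above and below, the error of reducing the input and the output of
a function simultaneously. Their lower bound assumes a Cram\'er-Rao inequality
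for every conditional distribution of the input. We apply the ordinary
Cram\'er-Rao inequality to the residual of a reduced model instead, which makes
this assumption unnecessary. In adapted bases, the upper bound is the assumed
Poincar\'e inequality summed over the rows of the Jacobian. We recover the whole
theorem, and the constant in the lower bound improves to the best possible one.
\end{abstract}

\section{Introduction}

Models with many inputs and many outputs are often affordable only after both
have been projected onto small subspaces. The error of such a reduction involves
conditional expectations, so it is hard to compute and harder still to optimize.
Derivative-based methods replace it by bounds that are quadratic in the Jacobian
of the model.

Upper bounds of this kind come from Poincar\'e inequalities. They underlie the
active subspace method \cite{CDW} and its vector-valued extension \cite{ZCPM}.
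The inequalities are needed for conditional distributions of the input, whose
constants can be unbounded \cite{TWW}. Lower bounds come from the Cram\'er-Rao
inequality. For example, \cite{Cacoullos} bounds the variance of a function by
its mean derivative, and \cite[Proposition 5]{RGI} does the same for total
Sobol' indices with independent inputs.

Chen, Arnaud, Baptista and Zahm \cite[Theorem 3.5]{CABZ} obtain both kinds of
bounds for the coupled reduction of input and output. They split the error into
two orthogonal parts, estimate each by a Poincar\'e inequality, and recombine
the estimates through identities for projectors. For the lower bound, they
repeat the calculation under the assumption that all conditional distributions
satisfy a Cram\'er-Rao inequality with a common constant. A splitting followed
by a subspace Poincar\'e inequality is also the route to the recent upper bounds
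for partially linear models in \cite{ZLOVG}. We know of no other proof of the
two-sided theorem.

\subsection{Contribution and Outline}

We prove the theorem from one observation. In bases adapted to the two
subspaces, the Jacobian of any smooth reduced model $\widetilde G$ has the form
\begin{equation*}
  \nabla\widetilde G=\begin{pmatrix} * & 0\\ 0 & 0\end{pmatrix},
\end{equation*}
and both bounds involve only the entries of $\nabla G$ outside the starred
block. The residual $G-\widetilde G$ shares these entries with $G$. Hence the
Cram\'er-Rao inequality of the input itself, applied to the residual, gives the
lower bound. No conditional distribution enters this argument. The upper bound
rests on the same Poincar\'e inequalities as in \cite{CABZ,ZCPM}, but reading
the Jacobian row by row leaves nothing to calculate.

Applying the Cram\'er-Rao inequality to an estimation error is an idea from
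statistics. It lies behind the van Trees inequality \cite{vanTrees,GL}, as
Gassiat and Stoltz \cite[Section 2.4]{GS} make explicit, and for smooth
densities our scalar lower bound is an inequality of van Trees type. Our
contribution is to use this idea, with no assumption of a density, in place of
the conditional argument and the conditional hypothesis of \cite{CABZ}.

Section~\ref{sec:setting} describes the approximation problem.
Section~\ref{sec:bounds} states the theorem and compares the two proofs.
Section~\ref{sec:application} treats inputs for which the improved constant
matters. The complete proof of the theorem is Appendix~\ref{app:proof}, which
uses no result of \cite{CABZ}.

\section{Problem Setting and Objective}\label{sec:setting}

Consider a random vector $X$ in $\bbR^d$ and a function
$G\colon\bbR^d\to\bbR^m$ with $\bbE[\|G(X)\|^2]<\infty$. Fix matrices
$U_r\in\bbR^{d\times r}$ and $V_s\in\bbR^{m\times s}$ with orthonormal columns.
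A \emph{reduced model} is a function
$\widetilde G(x)=V_s\,\widetilde g(U_r^\top x)+b$ with
$\widetilde g\colon\bbR^r\to\bbR^s$ and $b\in\bbR^m$. Our objective is to bound
the $L^2$-error of the reduced model
\begin{equation}\label{eq:Gstar}
  G^*(X)=V_sV_s^\top\,\bbE[G(X)\,|\,U_r^\top X]+(I_m-V_sV_s^\top)\,\bbE[G(X)].
\end{equation}
This is the optimal reduced model, defined in \cite[Proposition 3.3]{CABZ} under
the same integrability condition. We need only the formula \eqref{eq:Gstar}, and
not its optimality.

\section{Derivative-based Bounds}\label{sec:bounds}

We first recall the constants of \cite{CABZ}. Call $f\colon\bbR^d\to\bbR$
\emph{admissible} for $X$ if it is continuously differentiable and both $f(X)$
and $\nabla f(X)$ are square integrable.

\begin{definition}[Poincar\'e and Cram\'er-Rao constants]\label{def:constants}
The numbers $c(X)$ and $\CC(X)$ are the optimal constants in
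\begin{equation}\label{eq:ineq}
  c(X)\,\bigl\|\bbE[\nabla f(X)]\bigr\|^2
  \le \Var(f(X))
  \le \CC(X)\,\bbE\bigl[\|\nabla f(X)\|^2\bigr],
  \qquad f\text{ admissible}.
\end{equation}
For an orthogonal $d\times d$ matrix $[U_k\;U_\perp]$ whose first block has $k$
columns, write $X_k=U_k^\top X$ and $X_\perp=U_\perp^\top X$. Set
\begin{equation*}
  \overline{\CC}(X)=\sup\,\CC(X_\perp\,|\,X_k=x_k),
  \qquad
  \overline{c}(X)=\inf\,c(X_\perp\,|\,X_k=x_k),
\end{equation*}
over all $0\le k\le d$, all such matrices and all $x_k\in\bbR^k$.
\end{definition}

For $k=0$ there is no conditioning, so that $\CC(X)\le\overline{\CC}(X)$ and
$\overline c(X)\le c(X)$. For $k=d$ all terms of the conditional inequalities
vanish. Testing \eqref{eq:ineq} on a larger class of functions could only worsen
the constants, so nothing is lost by restricting to admissible ones. The
following theorem is proved in Appendix~\ref{app:proof}.

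\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that $G$ is continuously
differentiable and that its Jacobian satisfies
$\bbE[\|\nabla G(X)\|_F^2]<\infty$. If $\overline{\CC}(X)<\infty$, then
\begin{equation}\label{eq:upper}
  \bbE\bigl[\|G(X)-G^*(X)\|^2\bigr]
  \le \overline{\CC}(X)\Bigl(\bbE\bigl[\|\nabla G(X)\|_F^2\bigr]
      -\bbE\bigl[\|V_s^\top\nabla G(X)U_r\|_F^2\bigr]\Bigr).
\end{equation}
Moreover, for every distribution of $X$,
\begin{equation}\label{eq:lower}
  \bbE\bigl[\|G(X)-G^*(X)\|^2\bigr]
  \ge c(X)\Bigl(\bigl\|\bbE[\nabla G(X)]\bigr\|_F^2
      -\bigl\|V_s^\top\bbE[\nabla G(X)]U_r\bigr\|_F^2\Bigr).
\end{equation}
\end{theorem}

Theorem 3.5 of \cite{CABZ} consists of \eqref{eq:upper}, and of \eqref{eq:lower}
with $\overline c(X)$ in place of $c(X)$. It follows because
$\overline c(X)\le c(X)$ and the bracket in \eqref{eq:lower} is nonnegative.

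Let us compare the proofs. In \cite[Appendix C]{CABZ}, the retained and the
discarded outputs are estimated in two separate calculations, and the term
$\bbE[\|V_s^\top\nabla G(X)\|_F^2]$ cancels between them. Here they are the
cases $k=r$ and $k=0$ of one scalar inequality, and that term never arises. For
the lower bound, the argument of \cite{CABZ} further needs the Cram\'er-Rao
inequality on each affine subspace $\{X_r=x_r\}$, and Jensen's inequality to
pass from conditional to unconditional mean derivatives. We need neither, and
use only the density of smooth functions in $L^2$. The analysis of conditional
Fisher information in \cite[Lemma D.2]{CABZ}, which serves there to verify
$\overline c(X)>0$, is then no longer needed to obtain a nontrivial bound.

\begin{remark}[Optimality and the case $k=0$]\label{rem:sharp}
Suppose $s<m$, and take $G=fv$ with $f$ admissible and $v$ a unit vector
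orthogonal to the columns of $V_s$. Then $G^*=\bbE[f(X)]\,v$ and
$V_s^\top\nabla G=0$. The error equals $\Var(f(X))$, and the brackets in
\eqref{eq:upper} and \eqref{eq:lower} equal $\bbE[\|\nabla f(X)\|^2]$ and
$\|\bbE[\nabla f(X)]\|^2$. Thus $c(X)$ is the best possible constant in
\eqref{eq:lower}.

Likewise, any constant valid in \eqref{eq:upper} is at least $\CC(X)$. Allowing
$k=0$ in Definition~\ref{def:constants} is therefore not an extra assumption.
The range of ranks is left implicit in \cite{CABZ}, but the inequality
$\CC(X)\le\overline{\CC}(X)$ is both used in the proof there and implied by the
statement. Our proof involves only $k=0$ and the given matrix $U_r$.
\end{remark}

\section{Application to Inputs with Finite Fisher Information}
\label{sec:application}

The sufficient condition for $\overline c(X)>0$ in
\cite[Proposition 3.6]{CABZ} is a uniform upper bound on $-\nabla^2\log\pi_X$,
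where $\pi_X$ is the density of $X$. With \eqref{eq:lower}, finiteness of one
integral is enough. This section plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:fisher}
Suppose that $\pi_X$ is positive and continuously differentiable on $\bbR^d$,
and that $S=\nabla\log\pi_X(X)$ is square integrable. Put $\CI=\bbE[SS^\top]$.
Then \eqref{eq:lower} holds with $1/\lambda_{\max}(\CI)$ in place of $c(X)$.
\end{corollary}

\begin{proof}
We recall the classical proof that $c(X)\ge1/\lambda_{\max}(\CI)$, see
\cite{Cacoullos} and \cite[Lemma D.1]{CABZ}. Let $f$ be admissible and centered.
The function $f\pi_X$ and its gradient are integrable, so the gradient
integrates to zero. This means $\bbE[\nabla f(X)]=-\bbE[f(X)S]$. By the
Cauchy-Schwarz inequality,
$(\alpha^\top\bbE[\nabla f(X)])^2\le\Var(f(X))\,\alpha^\top\CI\alpha$, and it
remains to maximize over unit vectors $\alpha$.
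\end{proof}

\begin{remark}[The improvement can be strict]
Let $X=(T,Y)$ have density proportional to $\exp(-\|x\|^2/2-\|x\|^4/4)$ on
$\bbR^2$. The score $S=-(1+\|X\|^2)X$ is square integrable, so $c(X)>0$. Given
$T=t$, the density of $Y$ is proportional to $\exp(-(1+t^2)y^2/2-y^4/4)$, and
integration by parts gives $\bbE[(1+t^2)Y^2+Y^4\,|\,T=t]=1$. The test function
$f(y)=y$ now yields $c(Y\,|\,T=t)\le1/(1+t^2)$. Hence $\overline c(X)=0$, and
the lower bound of \cite{CABZ} vanishes for every $G$.
\end{remark}

\section{Conclusions}

We derived both bounds for coupled dimension reduction from one two-sided scalar
inequality, applied to each row of the Jacobian. Conditional distributions are
needed only for the upper bound. The lower bound holds with the Cram\'er-Rao
constant of the input itself, because subtracting a reduced model leaves the
discarded derivatives unchanged.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

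Extend the columns of $U_r$ and $V_s$ to orthonormal bases $u_1,\dots,u_d$ and
$v_1,\dots,v_m$. Let $\partial_j$ be the derivative in the direction $u_j$, and
let $U_k=[u_1\dots u_k]$ and $X_k=U_k^\top X$. We show that, for admissible $f$
and $0\le k\le d$,
\begin{equation}\label{eq:scalar}
  c(X)\sum_{j>k}\bigl(\bbE[\partial_jf(X)]\bigr)^2
  \le \bbE\Bigl[\bigl(f(X)-\bbE[f(X)\,|\,X_k]\bigr)^2\Bigr]
  \le \overline{\CC}(X)\sum_{j>k}\bbE\bigl[(\partial_jf(X))^2\bigr],
\end{equation}
where the right inequality is asserted when $\overline{\CC}(X)<\infty$.

Given $X_k=x_k$, the function $f$ depends only on the coordinates $u_j^\top x$
with $j>k$, and by Fubini's theorem it is admissible for the conditional
distribution for almost every $x_k$. The right inequality is the Poincar\'e
inequality of that distribution, averaged over $x_k$.

For the left inequality, let $g\colon\bbR^k\to\bbR$ be smooth with compact
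support (a constant if $k=0$). The residual $h(x)=f(x)-g(U_k^\top x)$ is
admissible, and $\partial_jh=\partial_jf$ for $j>k$. So \eqref{eq:ineq} gives
\begin{equation*}
  c(X)\sum_{j>k}\bigl(\bbE[\partial_jf(X)]\bigr)^2
  \le c(X)\,\bigl\|\bbE[\nabla h(X)]\bigr\|^2
  \le \Var(h(X))
  \le \bbE\bigl[(f(X)-g(X_k))^2\bigr].
\end{equation*}
Such functions $g$ are dense in $L^2(\mu)$ for every Borel probability measure
$\mu$ on $\bbR^k$ (\cite[Theorems 2.18 and 3.14]{Rudin} and mollification).
Letting $g(X_k)$ tend to $\bbE[f(X)\,|\,X_k]$ in $L^2$ proves \eqref{eq:scalar}.

Now put $f_i=v_i^\top G$, with $k_i=r$ for $i\le s$ and $k_i=0$ for $i>s$. By
\eqref{eq:Gstar}, we have $v_i^\top G^*(X)=\bbE[f_i(X)\,|\,X_{k_i}]$. Also
$\partial_jf_i=v_i^\top\nabla G\,u_j$, and every $A\in\bbR^{m\times d}$ satisfies
\begin{equation*}
  \|A\|_F^2-\|V_s^\top AU_r\|_F^2=\sum_{i=1}^m\sum_{j>k_i}(v_i^\top Au_j)^2 .
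\end{equation*}
Summing \eqref{eq:scalar} over the pairs $(f,k)=(f_i,k_i)$ therefore gives
\eqref{eq:upper}, with $A=\nabla G(X)$, and \eqref{eq:lower}, with
$A=\bbE[\nabla G(X)]$. \qed

\end{document}
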